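# Sharp Generalization Bounds for Cauchy Regression at Every Scale and for Every Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cauchy regression (CR) resists outliers because its loss grows logarithmically. The generalization error bounds of Liu and Tao make little use of this growth, and their dimensionality-independent bound is of order $\sigma^{-2}$ in the scale parameter. We determine the worst-case generalization error up to universal constants. The main step is to bound the Rademacher complexity of CR over a ball of radius $B$ by a constant times $n^{-1/2}\|\ln(I+B\hat\Sigma^{1/2}/\sigma)\|_{\rm HS}$, where $\hat\Sigma$ is the sample second-moment matrix and the responses are arbitrary. This leads to matching upper and lower bounds on both the generalization error and the minimax excess risk, for every spectrum, sample size and scale. For bounded data we also find the exact order in all parameters, including the confidence level, with an upper bound that holds for all scales simultaneously.**

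***Index Terms*— Cauchy regression, generalization error bound, minimax risk, covering number, Rademacher complexity.**

## I. Introduction

Large data sets are seldom clean, and a few corrupted responses can ruin a least squares (LS) fit. Least absolute deviation (LAD) regression limits the damage by penalizing residuals linearly. Cauchy regression (CR) penalizes them only logarithmically, and with suitable tuning it has the largest possible breakdown point [2].

Let $z_i=(x_i,y_i)$, $i\le n$, be an i.i.d. sample from a distribution $\rho$ on $\mathbb R^d\times\mathbb R$. We allow $d=\infty$, meaning $x\in\ell_2$, so kernel methods are included. The loss of CR at scale $\sigma>0$ is

$$\ell(z,w,\sigma)=\phi\Big(\frac{y-\langle w,x\rangle}{\sigma}\Big),\qquad \phi(r)=\ln(1+r^2),$$

and $w$ ranges over $W=\{w:\|w\|\le B\}$.

Liu and Tao [1] bounded the generalization error of CR when $|y|\le A$ and $\|x\|\le R$. For fixed $A,B,R$ and small $\sigma$, their two bounds have orders $\ln(1/\sigma)\sqrt{d\ln(d/\sigma)/n}$ and $1/(\sigma^2\sqrt n)$. Standard tools, namely pseudo-dimension [4] and contraction [3], reduce these to $\ln(1/\sigma)\sqrt{d/n}$ and $1/(\sigma\sqrt n)$. We will see that even the minimum of these is not the right order.

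The closest spectral result we know is due to Sabato, Srebro and Tishby [5]. They bound the Rademacher complexity of the ramp loss, which varies at a single scale, by a margin-adapted dimension, up to a logarithm of $n$. Other work on nonconvex robust regression studies stationary points and gradients [6], [7]. Wen, Betken and Koolen [8] obtain fast rates for kernel CR under symmetric noise when $\sigma$ is sufficiently large.

This paper assumes no noise model and allows every $\sigma$. Our main result, Theorem 1, removes the boundedness assumptions of [1] and gives the exact order of the worst-case generalization error and of the minimax excess risk for every second-moment bound. Theorem 2 gives the exact order under the assumptions of [1].

The proof borrows several ideas. Splitting a predictor into a low-dimensional part and a small-norm part follows [5]. Our use of a random subsample is in the spirit of Clarkson and Shor [9] and of Karger, Klein and Tarjan [10], and we control its leverage scores by exchangeability and concavity, as Mourtada and Rosasco do [11]. The minimax lower bound uses Assouad's method [15]. The new ingredient is a covering argument across scales, which shows that their contributions add in squares.

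Section II records the properties that distinguish the Cauchy loss. Section III states the bounds, and Section IV examines their dependence on the scale. Section V contains the proofs, and Section VI concludes.

## II. Compare the sensitivity of LS, LAD and CR

Suppose a prediction moves by $v$. The LS loss can then change by an arbitrary amount, depending on the response, and the LAD loss can change by $|v|$. For CR the largest change is of order $\ln(1+|v|/\sigma)$.

**Lemma 1:** For all real $r,v$ and all $\nu>0$, the following hold.

(i) $|\phi'(r)|\le\min\{1,3/(1+|r|)\}$.

(ii) $|\phi(r+v)-\phi(r)|\le2\ln(1+|v|)$.

(iii) Let $c=\sqrt{1+\nu^2}$. The function $v\mapsto\phi(c+v)+\phi(c-v)$ has its global minima at $\pm\nu$, and $\phi(c+\nu)-\phi(c-\nu)\ge2\ln(1+\nu)$.

*Proof.* Part (i) follows from $\phi'(r)=2r/(1+r^2)$. Part (ii) follows from $\sqrt{1+(r+v)^2}\le\sqrt{1+r^2}\,(1+|v|)$ and symmetry. In (iii), the sum equals $\ln((v^2-\nu^2)^2+4c^2)$. Since $(c+\nu)(c-\nu)=1$, the difference equals $2\ln(c+\nu)$. ■

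Parts (i) and (ii) drive our upper bounds. Part (iii) says that a response equal to $\pm c$ admits two competing best predictions, and it drives the lower bounds.

## III. Generalization error bounds

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants, and $C$ for a universal constant that may change from line to line. Throughout, $t=\ln(1/\delta)$ with $0<\delta\le1/2$.

**Definition 1 (Risks):** The expected and empirical risks are $\mathcal R(w,\sigma)=E\ell(z,w,\sigma)$ and $\mathcal R_n(w,\sigma)=\frac1n\sum_i\ell(z_i,w,\sigma)$. We write $\bar{\mathcal R}$ and $\bar{\mathcal R}_n$ for the risks of the centered loss $\ell(z,w,\sigma)-\ell(z,0,\sigma)$.

For fixed $\sigma$, centering changes neither minimizers nor excess risks. By Lemma 1(ii), it removes the need for any moment of $y$.

**Definition 2 (Generalization error):**

$$\Delta(\sigma)=\sup_{w\in W}|\mathcal R(w,\sigma)-\mathcal R_n(w,\sigma)|,\qquad \bar\Delta(\sigma)=\sup_{w\in W}|\bar{\mathcal R}(w,\sigma)-\bar{\mathcal R}_n(w,\sigma)|.$$

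We first bound the Rademacher complexity. The bound applies to $\phi/3$ by Lemma 1(i). It also applies to constant multiples of the Geman–McClure, Welsch and Tukey losses.

**Lemma 2:** Let $\varphi$ be even and continuously differentiable, with $|\varphi'(r)|\le1/(1+|r|)$. Fix any points $(x_i,y_i)_{i\le n}$, and put $\hat\Sigma=\frac1n\sum_ix_ix_i^T$. For independent uniform signs $\varepsilon_i$,

$$E_\varepsilon\sup_{w\in W}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\Big[\varphi\Big(\frac{y_i-\langle w,x_i\rangle}\sigma\Big)-\varphi\Big(\frac{y_i}\sigma\Big)\Big]\Big|\lesssim\frac1{\sqrt n}\Big\|\ln\Big(I+\frac B\sigma\hat\Sigma^{1/2}\Big)\Big\|_{\rm HS},$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Now let $\Sigma$ be positive semidefinite with finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Let $\mathcal P(\Sigma)$ consist of all distributions with $Exx^T\preceq\Sigma$. Define

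$$\Gamma_n=\Big(\frac1n\sum_{j\le n}\ln^2\Big(1+\frac{B\sqrt{\lambda_j}}\sigma\Big)\Big)^{1/2},\qquad T_n=\ln\Big(1+\frac B\sigma\Big(\frac1n\sum_{j>n}\lambda_j\Big)^{1/2}\Big).$$

**Theorem 1:** For every $\Sigma$, $n$, $B$ and $\sigma$, the following hold.

(a) The worst-case generalization error satisfies

$$\sup_{\rho\in\mathcal P(\Sigma)}E\bar\Delta(\sigma)\asymp\Gamma_n+T_n.$$

(b) With the infimum over all $W$-valued estimators, which may depend on $\Sigma$ and $\sigma$,

$$\inf_{\hat w}\sup_{\rho\in\mathcal P(\Sigma)}E\Big[\bar{\mathcal R}(\hat w,\sigma)-\inf_{w\in W}\bar{\mathcal R}(w,\sigma)\Big]\asymp\Gamma_n.$$

(c) For each $\rho\in\mathcal P(\Sigma)$, with probability at least $1-\delta$,

$$\bar\Delta(\sigma)\lesssim\Gamma_n+T_n+\ln\Big(2+\frac{B\sqrt{\operatorname{tr}\Sigma}}\sigma\Big)\Big(\sqrt{\frac tn}+\frac tn\Big).$$

An empirical risk minimizer over $W$ has excess risk at most $2\bar\Delta(\sigma)$. It is therefore minimax optimal, up to constants, whenever $T_n\lesssim\Gamma_n$, and in particular whenever $d\le n$.

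We next return to the setting of [1]. Put

$$a=\frac A\sigma,\qquad b=\frac{BR}\sigma,\qquad \Lambda=\ln(1+(a+b)^2),\qquad k=\max\{1,\min\{d,n,\lfloor b^2\rfloor\}\},$$

and define

$$\Psi(\sigma)=\sqrt{\frac kn}\,\ln\Big(1+\frac{b^2}k\Big)+\Lambda\sqrt{\min\Big\{1,\frac tn\Big\}}.$$

**Theorem 2:** (a) Suppose $|y|\le A$ and $\|x\|\le R$. With probability at least $1-\delta$, we have $\Delta(\sigma)\lesssim\Psi(\sigma)$ for all $\sigma>0$ simultaneously.

(b) There is a universal $\delta_0>0$ with the following property. For all $d,n,A,B,R,\sigma$ and $\delta\le\delta_0$, some distribution with $|y|\le A$ and $\|x\|\le R$ has $\Delta(\sigma)\gtrsim\Psi(\sigma)$ with probability greater than $\delta$.

The confidence term in [1, Theorem 2] is printed with $\sqrt\Lambda$. The argument there yields $\Lambda$, and part (b) shows that $\Lambda$ is needed.

The proofs of Lemma 2 and of both theorems are in Section V.

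## IV. The scale parameter

CR usually estimates $\sigma$ together with $w$. Theorem 2(a) covers such a data-dependent scale at no cost in order, whereas the bounds in [1] are proved for a fixed scale.

For a comparison, let $a=b\ge2$, fix $\delta$, and put $m=\min\{d,n\}$.

| Bound | Order |
|---|---|
| [1, Theorem 1] | $\sqrt{d\ln(db)/n}\,\ln b$ |
| [1, Theorem 2] | $b^2/\sqrt n$ |
| Best of contraction, pseudo-dimension and the trivial bound | $\min\{b,\sqrt m\ln b\}/\sqrt n$ |
| Theorem 2 (sharp) | $\sqrt{m/n}\,\ln(1+b/\sqrt m)$ |

The error grows linearly in $1/\sigma$ until $\sigma$ falls to $BR/\sqrt m$, and logarithmically after that. At $b=\sqrt m\ln m$, the last two rows are of orders $\sqrt{m/n}\,\ln m$ and $\sqrt{m/n}\,\ln\ln m$.

Spectral decay brings larger gains. Let $d=\infty$, $B=1$ and $\sigma\le1/2$. In both of the following examples, contraction gives only $1/(\sigma\sqrt n)$.

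- If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and $n\ge\sigma^{-2/\alpha}$, the quantities in Theorem 1(a) and (b) have order $\sigma^{-1/\alpha}/\sqrt n$, with constants depending on $\alpha$.
- If $\lambda_j=e^{-j}$ and $n\ge\ln(1/\sigma)$, they have order $\ln^{3/2}(1/\sigma)/\sqrt n$. A small scale then requires only polylogarithmically many samples.

Adding up single-scale bounds such as that of [5] does not give Theorem 1, even if their $\ln n$ factor is removed. For $B=\sigma=1$ that approach yields

$$\frac1{\sqrt n}\int_1^\infty\Big(\sum_j\min\{1,\lambda_j/s^2\}\Big)^{1/2}\frac{ds}s.$$

If $\ln(1+\sqrt{\lambda_j})=\sqrt{d/j}$ for $j\le d\le n$, this is at least of order $\sqrt{d/n}\,\ln d$. The true order is $\sqrt{d\ln d/n}$.

## V. Proof

### A. Auxiliary Results

Let $P$ be the uniform measure on $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_P$ be the $L_2(P)$ norm. For a bounded class $\mathcal F$ of functions on $[n]$, let $\mathcal N(\mathcal F,\gamma)$ be the least number of closed balls of radius $\gamma$, with arbitrary centers, that cover it. Its Gaussian width is

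$$\omega(\mathcal F)=E\sup_{f\in\mathcal F}\frac1{\sqrt n}\sum_ig_if(i),$$

where the $g_i$ are independent standard Gaussians. Sums over $N$ run over $1,2,4,8,\dots$. We use four standard facts.

**Fact 1 (Gaussian processes [13]):** We have $\ln\mathcal N(\mathcal F,\gamma)\lesssim\omega(\mathcal F)^2/\gamma^2$. The supremum defining $\omega(\mathcal F)$ has variance at most $\sup_f\|f\|_P^2$. A centered Gaussian process with smaller $L_2$ increments than another has smaller expected supremum. In particular, $\omega(\psi\circ\mathcal F)\le L\omega(\mathcal F)$ if $\psi$ is $L$-Lipschitz.

**Fact 2 (Generic chaining and majorizing measures [12]):** For any sets of functions $\mathcal A_N$ with $|\mathcal A_N|\le4^N$,

$$\omega(\mathcal F)\lesssim\operatorname{diam}\mathcal F+\sup_{f\in\mathcal F}\sum_N\sqrt N\operatorname{dist}(f,\mathcal A_N).$$

Conversely, there are sets with $|\mathcal A_N|\le2^N$ for which the last supremum is $\lesssim\omega(\mathcal F)$.

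**Fact 3 (VC entropy [4, Section 2.6]):** Let $\psi$ have total variation at most $M$. Let $f$ be a fixed function, $\mathcal H$ a linear space of functions of dimension $k\ge1$, and $G\subseteq[n]$. Then

$$\ln\mathcal N(\{\psi(f-h)1_G:h\in\mathcal H\},\gamma)\lesssim k\ln(e+M^2P(G)/\gamma^2).$$

This is the VC-subgraph bound applied to the two monotone parts of $\psi$. In particular, $2^N$ balls of radius $CMk/N$ cover the class, since a single ball suffices once the radius is at least $M$.

**Fact 4 (Empirical processes [4], [13]):** The expected uniform deviation of a class is at most twice its expected Rademacher average $E\sup_f|\frac1n\sum_i\varepsilon_if(z_i)|$. Given the sample, this average is $\lesssim(\omega(\mathcal F)+\inf_f\|f\|_P)/\sqrt n$. If all $|f|\le M$, the uniform deviation exceeds its mean by more than $CM\sqrt{u/n}$ with probability at most $e^{-u}$. For a class of sets of VC dimension $v\ge1$, its mean is $\lesssim\sqrt{v/n}$.

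### B. Proof of Lemma 2

Rescale so that $B=\sigma=1$, assume $\varphi(0)=0$, and work in the span of the $x_i$. Write

$$r_w(i)=y_i-\langle w,x_i\rangle,\qquad S=\hat\Sigma,\qquad D(s)=\operatorname{tr}S(S+s^2I)^{-1}.$$

By Cauchy–Schwarz, $\omega(\{r_w\})\le\sqrt{\operatorname{tr}S}$.

Suppose $s^2<\|S\|$, where $\|S\|$ is the operator norm. Split $\langle w,x_i\rangle=h_w(i)+q_w(i)$ along the eigenvalues of $S$ that are greater than $s^2$ and at most $s^2$, respectively. The functions $h_w$ lie in a space of some dimension $k_s$, and

$$1\le k_s\le2D(s),\qquad\|q_w\|_P\le s,\qquad\omega(\{q_w\})\le s\sqrt{2D(s)}.\tag{1}$$

Our first step reduces the width to covering numbers at coarse resolutions.

**Lemma 3:** Let $s^2<\|S\|$, and let $\psi$ be $L$-Lipschitz with total variation at most $M$. Let $\mathcal F\subseteq\{\psi(r_w):w\in W\}$ and $N_0\ge1$. If $\mathcal N(\mathcal F,\gamma_N)\le2^N$ for $N\le N_0$, then

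$$\omega(\mathcal F)\lesssim\operatorname{diam}\mathcal F+\sum_{N\le N_0}\sqrt N\gamma_N+\frac{MD(s)}{\sqrt{N_0}}+Ls\sqrt{D(s)}.$$

*Proof.* For $N\le N_0$, let $\mathcal A_N$ consist of the given centers. Let $\mathcal Q_N$ be the sets that the converse part of Fact 2 provides for $\{q_w\}$. For $N>N_0$ and each $q\in\mathcal Q_N$, use Fact 3 to cover $\{\psi(y-q-h_w):w\in W\}$ by $2^N$ balls of radius $CMD(s)/N$. Let $\mathcal A_N$ collect all these centers. Then $|\mathcal A_N|\le4^N$ and

$$\operatorname{dist}(\psi(r_w),\mathcal A_N)\le L\operatorname{dist}(q_w,\mathcal Q_N)+CMD(s)/N.$$

Now apply Fact 2 and (1). ■

The next lemma concerns predictors whose residuals are small on most of a known set. The essential point is that its bound depends on the ratio $p/\gamma^2$, and not on $1/\gamma^2$.

**Lemma 4:** Let $s^2<\|S\|$, and let $\kappa:\mathbb R\to[0,1]$ be $s^{-2}$-Lipschitz with total variation at most $2$. For $G\subseteq[n]$ and $p>0$, put

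$$U=\{w\in W:P(G\cap\{|r_w|>s\})\le p\}.$$

Then for every $\gamma\ge8/s$,

$$\ln\mathcal N(\{\kappa(r_w)1_G:w\in U\},\gamma)\lesssim D(s)\ln(e+p/\gamma^2).$$

*Proof.* We may assume $p\le1$. Put $D=D(s)\ge1/2$ and $m=\lceil8D/p\rceil$, so that $mp\le10D$.

Make $m$ independent draws. A draw equals each $i\in G$ with probability $1/(2n)$, and is blank otherwise. Let $\mathcal T$ be the list of indices drawn, and define

$$Q=ms^2I+\sum_{i\in\mathcal T}x_ix_i^T,\qquad\tau(i)=x_i^TQ^{-1}x_i,\qquad V=\{v\in W:|r_v|\le s\text{ on }\mathcal T\}.$$

Call $\mathcal T$ *regular* if $P(\min\{1,\tau\}1_G)\le2p$.

*Step 1.* We claim that each $w\in U$ satisfies

$$\Pr\{w\in V\text{ and }\mathcal T\text{ is regular}\}\ge\tfrac12e^{-10D}.\tag{2}$$

Let $F=G\cap\{|r_w|\le s\}$. The event $w\in V$ says that no draw lies in $G\setminus F$. Its probability is at least $(1-p/2)^m\ge e^{-10D}$.

Condition on this event. The draws remain i.i.d., and each $i\in F$ now has probability between $1/(2n)$ and $1/n$. Let $\xi_1,\dots,\xi_m$ be the vectors drawn, with $0$ for a blank. Let $\xi=\xi_{m+1}$ be one more independent copy, and put $X=\sum_{l\le m+1}\xi_l\xi_l^T$. Then $EX\preceq(m+1)S$. The map $X\mapsto\operatorname{tr}X(X+ms^2I)^{-1}$ is concave and increasing, so exchangeability gives

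$$E\,\xi^T(Q+\xi\xi^T)^{-1}\xi=\frac{E\operatorname{tr}X(X+ms^2I)^{-1}}{m+1}\le\frac Dm.$$

By the Sherman–Morrison formula, the variable on the left equals $\xi^TQ^{-1}\xi/(1+\xi^TQ^{-1}\xi)$, which is at least $\frac12\min\{1,\xi^TQ^{-1}\xi\}$. Hence

$$E\,P(\min\{1,\tau\}1_F)\le4D/m\le p/2.$$

By Markov's inequality and $P(G\setminus F)\le p$, the list is regular with conditional probability at least $1/2$. This proves (2).

*Step 2.* Fix a regular list with $V\ne\emptyset$, and let $H=\{i\in G:\tau(i)\le1\}$. Regularity gives $P(G\setminus H)\le2p$ and $P(\tau1_H)\le2p$.

Any $v,v'\in V$ satisfy $(v-v')^TQ(v-v')\le8ms^2$. Cauchy–Schwarz in the inner product defined by $Q$ therefore gives

$$\omega(\{r_v1_H:v\in V\})\le s\sqrt{8mP(\tau1_H)}\lesssim s\sqrt D.$$

By Fact 1, this class is covered by $e^{CD}$ balls of radius $s$. Thus $\{\kappa(r_v)1_H:v\in V\}$ is covered by $e^{CD}$ balls of radius $1/s$.

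On $G\setminus H$, replace $\kappa(r_v)$ by $\kappa(y-h_v)$. By (1), the error has norm at most $1/s$. Cover the resulting class at radius $\gamma/4$ using Fact 3.

Together these covers show that $\{\kappa(r_v)1_G:v\in V\}$ is covered by at most $K=\exp(CD\ln(e+p/\gamma^2))$ balls of radius $2/s+\gamma/4\le\gamma/2$.

*Step 3.* Take a maximal set $U'\subseteq U$ whose functions $\kappa(r_w)1_G$ are more than $\gamma$ apart. By Step 2, $|U'\cap V|\le K$ for every regular list. Summing (2) over $U'$ gives $|U'|\le2e^{10D}K$. By maximality, $U'$ provides a cover at radius $\gamma$. ■

**Decomposition of the loss.** For $l\ge0$, put $s_l=4^{2^l}$ and $D_l=D(s_l)$, so that $s_{l+1}=s_l^2$. Define

$$\Xi^2=\sum_{l\ge0}4^lD_l,\qquad\zeta(\lambda)=\ln^2(1+\sqrt\lambda).$$

We have

$$\Xi^2\lesssim\operatorname{tr}\zeta(S).\tag{3}$$

To see this, take an eigenvalue $\lambda$ of $S$, and let $l_0$ be the least $l$ with $s_l^2\ge\lambda$. Its contribution to $\Xi^2$ is at most $\sum_l4^l\min\{1,\lambda/s_l^2\}$. If $l_0=0$, this is $\lesssim\lambda\lesssim\zeta(\lambda)$. Otherwise it is $\lesssim4^{l_0}\lesssim\ln^2s_{l_0-1}\le\zeta(\lambda)$.

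Centering does not change the width, and the centered class contains $0$. By Fact 4 and (3), it therefore suffices to prove $\omega(\{\varphi(r_w)\})\lesssim\Xi$.

Let $J$ be the least $l\ge0$ with $s_l^2\ge\|S\|$. Then $\operatorname{tr}S\le2s_J^2D_J$. If $J=0$, contraction finishes the proof, so assume $J\ge1$.

Let $\kappa_l(r)$ equal $0$ for $|r|\le s_{l+1}$, equal $1$ for $|r|\ge s_{l+2}$, and be linear in $\ln|r|$ in between. It is $s_l^{-2}$-Lipschitz. Write

$$\varphi=\varphi\cdot(1-\kappa_0)+\varphi\kappa_J+\sum_{j=0}^{J-1}\psi_j,\qquad\psi_j=\varphi\cdot(\kappa_j-\kappa_{j+1}).\tag{4}$$

Note that $|\varphi(r)|\le\ln(1+|r|)$.

The first term of (4) has supremum, Lipschitz constant and total variation at most $C$. Lemma 3 with $s=s_0$, $\gamma_N=C$ and $N_0=2D_0$ bounds the width of its class by $C\sqrt{D_0}$. The second term is $(C/s_J)$-Lipschitz, so its class has width at most $C\sqrt{D_J}$. Both bounds are $\lesssim\Xi$.

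The function $\psi_j$ vanishes unless $s_{j+1}<|r|<s_{j+3}$. On that range, $|\psi_j'|\lesssim1/|r|$ and $|\kappa_j'|+|\kappa_{j+1}'|\asymp2^{-j}/|r|$ almost everywhere. Thus $\psi_j$ has supremum and total variation $\lesssim2^j$, and Lipschitz constant $\lesssim s_j^{-2}$. All these functions are even and each $\kappa_l$ is monotone in $|r|$, so integration also gives

$$|\psi_j(r)-\psi_j(r')|\lesssim2^j\big(|\kappa_j(r)-\kappa_j(r')|+|\kappa_{j+1}(r)-\kappa_{j+1}(r')|\big).\tag{5}$$

We measure the fraction of residuals near each scale by

$$p_l(w)=P(s_l<|r_w|<s_{l+3}),\qquad\pi_j(w)=\frac1{s_j}+\sum_{l\ge j}2^{j-l}p_l(w).$$

Each residual is counted in at most three of the $p_l$. Hence, for every $w$,

$$\pi_j(w)\le4,\qquad\sum_j\pi_j(w)\le7.\tag{6}$$

Finally, put $D_j^*=\sum_{l\ge j}(l-j+1)D_l$. Exchanging the order of summation gives $\sum_j4^jD_j^*\le2\Xi^2$.

**Lemma 5:** Let $j<J$ and $\pi>0$, and suppose $W_{j,\pi}=\{w\in W:\pi_j(w)\le\pi\}$ is nonempty. Then

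$$\omega(\{\psi_j(r_w):w\in W_{j,\pi}\})\lesssim2^j\sqrt{\pi D_j^*}.$$

*Proof.* Call this class $\mathcal F$. Fix $\gamma\ge16/s_j$. For $j\le l\le J$, set $\beta_l=4^{j-l}\gamma$. Since $s_{l+1}\ge4s_l$, we have $\beta_l\ge16/s_l$. Let

$$K_l=\mathcal N(\{\kappa_l(r_w):w\in W_{j,\pi}\},\beta_l).$$

We bound these numbers from the largest scale downward. First, $K_J=1$, because $\|\kappa_J(r_w)-\kappa_J(r_0)\|_P\le1/s_J$.

Let $j\le l<J$. Take a center $f$ of the cover at level $l+1$, and put $G=\{f<1/2\}$. Consider any $w\in W_{j,\pi}$ with $\|\kappa_{l+1}(r_w)-f\|_P\le\beta_{l+1}$. Outside a set of measure at most $4\beta_{l+1}^2=\beta_l^2/4$, we have $|\kappa_{l+1}(r_w)-f|<1/2$. At such a point there are two cases.

- If the point is not in $G$, then $\kappa_{l+1}(r_w)>0$, so $\kappa_l(r_w)=1$.
- If the point is in $G$, then $\kappa_{l+1}(r_w)<1$, so $|r_w|<s_{l+3}$.

Since $p_l(w)\le2^{l-j}\pi$, it follows that

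$$\|(\kappa_l(r_w)-1)1_{G^c}\|_P\le\beta_l/2,\qquad P(G\cap\{|r_w|>s_l\})\le2^{l-j}\pi+\beta_l^2.$$

Apply Lemma 4 on $G$, with $s=s_l$ and radius $\beta_l/2$. This yields

$$\ln K_l\le\ln K_{l+1}+CD_l\ln\big(e+4+4\cdot32^{l-j}\pi/\gamma^2\big)\le\ln K_{l+1}+C(l-j+1)D_l\ln(e+\pi/\gamma^2).$$

Sum over $l$, and combine the covers at levels $j$ and $j+1$ through (5). We obtain

$$\ln\mathcal N(\mathcal F,C2^j\gamma)\lesssim D_j^*\ln(e+\pi/\gamma^2)\qquad\text{for all }\gamma\ge16/s_j.\tag{7}$$

Every member of $\mathcal F$ also has norm $\lesssim2^j\sqrt\pi$. Let $C_1$ be a large universal constant. For $N<C_1D_j^*$, cover $\mathcal F$ by one ball centered at $0$. For $N\ge C_1D_j^*$, use (7) with $\gamma=C_1\sqrt\pi D_j^*/N+16/s_j$, together with $\ln(e+z^2)\le2z$ for $z\ge1$. In both cases $\mathcal F$ is covered by $2^N$ balls of radius

$$\gamma_N\lesssim2^j\big(\sqrt\pi\min\{1,D_j^*/N\}+1/s_j\big).$$

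Now apply Lemma 3 with $s=s_j$ and $N_0=s_jD_j^*$. Since $D_j^*\ge D_j\ge1/2$, it gives

$$\omega(\mathcal F)\lesssim2^j\sqrt{D_j^*}\,\big(\sqrt\pi+s_j^{-1/2}\big).$$

Finally, $\pi\ge1/s_j$ because $W_{j,\pi}$ is nonempty. ■

**Summing the scales.** Let $X_j(w)=n^{-1/2}\sum_ig_i\psi_j(r_w(i))$. For $j<J$ and $\pi\in\{4,2,1,\frac12,\dots\}$ with $W_{j,\pi}\ne\emptyset$, let $Z_{j,\pi}$ be the supremum of $X_j$ over $W_{j,\pi}$. For each $w$ and $j$, round $\pi_j(w)$ up to the nearest such $\pi$. Lemma 5 gives

$$\sum_{j<J}X_j(w)\le C\sum_{j<J}2^j\sqrt{\pi_j(w)D_j^*}+\sum_{j,\pi}|Z_{j,\pi}-EZ_{j,\pi}|.$$

By Cauchy–Schwarz and (6), the first sum on the right is $\lesssim\Xi$, uniformly in $w$. The second sum does not depend on $w$. By the variance bound in Fact 1, its expectation is

$$\lesssim\sum_{j<J}\sum_\pi2^j\sqrt\pi\lesssim2^J\lesssim\Xi,$$

where the last step uses $D_{J-1}\ge1/2$. Together with the bounds for the first two terms of (4), this proves Lemma 2. ■

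### C. Proof of Theorem 1

Rescale so that $B=\sigma=1$, and drop $\sigma$ from the notation. Let $e_j$ be orthonormal eigenvectors of $\Sigma$. Put

$$\nu_j=\sqrt{\lambda_j},\qquad u_j=\ln(1+\nu_j),\qquad\mu=\frac1n\sum_{j>n}\lambda_j.$$

The vector $u=(u_1,\dots,u_n)$ has norm $\sqrt n\,\Gamma_n$, and $T_n=\ln(1+\sqrt\mu)$.

*Upper bound in (a).* The function $\zeta$ is increasing and concave, because $\zeta'(v^2)=\ln(1+v)/(v(1+v))$ is positive and decreasing.

Let $\mathcal V$ be the span of the first $\min\{d,n\}$ eigenvectors, and let $\Pi$ be the projection onto $\mathcal V^\perp$. Extend these eigenvectors by an orthonormal basis of the span of $\Pi x_1,\dots,\Pi x_n$. This adds at most $n$ vectors, and the resulting span contains the range of $\hat\Sigma$. Jensen's inequality, applied to each diagonal entry and then to the average over the added vectors, gives

$$\operatorname{tr}\zeta(\hat\Sigma)\le\sum_{j\le\min\{d,n\}}\zeta(e_j^T\hat\Sigma e_j)+n\,\zeta\Big(\frac1{n^2}\sum_i\|\Pi x_i\|^2\Big).$$

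By concavity again, $E\operatorname{tr}\zeta(\hat\Sigma)\le n\Gamma_n^2+nT_n^2$. Fact 4 and Lemma 2 now give $E\bar\Delta\lesssim\Gamma_n+T_n$.

*Upper bound in (b).* Minimize the empirical risk over $W\cap\mathcal V$. The bound just proved, applied to the inputs projected onto $\mathcal V$, shows that the expected excess risk within $W\cap\mathcal V$ is $\lesssim\Gamma_n$. By Lemma 1(ii), projecting any $w\in W$ onto $\mathcal V$ changes its risk by at most

$$2E\ln(1+|\langle\Pi w,x\rangle|)\le2\ln(1+\nu_{n+1})\le2\Gamma_n.$$

*Lower bound in (b).* Assume $u\ne0$, and let $j$ range over the $m\le n$ indices at which the vector $u$ is nonzero. Put

$$p_j=\frac{u_j^2}{2\|u\|^2}+\frac1{2m},\qquad\alpha=\frac1{16},\qquad\eta_j=\frac\alpha{\sqrt{np_j}}<1,\qquad c_j=\sqrt{1+\nu_j^2}.$$

For $\theta\in\{\pm1\}^m$, define $\rho_\theta$ as follows. With probability $p_j$, take $x=\nu_je_j/\sqrt{p_j}$. Given this input, take $y=\pm c_j$ with probabilities $(1\pm\theta_j\eta_j)/2$. Then $\rho_\theta\in\mathcal P(\Sigma)$.

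Let

$$S_j(v)=\frac{\phi(c_j+v)+\phi(c_j-v)}2,\qquad O_j(v)=\frac{\phi(c_j+v)-\phi(c_j-v)}2.$$

With $w_j=\langle w,e_j\rangle$ and $v_j=\nu_jw_j/\sqrt{p_j}$, the risk of $w$ is $\sum_jp_j[S_j(v_j)-\theta_j\eta_jO_j(v_j)]$. Compare $\hat w$ with $w_\theta=\sum_j\theta_j\sqrt{p_j}e_j\in W$. By Lemma 1(iii), the excess risk of $\hat w$ is at least

$$\frac\alpha{\sqrt n}\sum_j\sqrt{p_j}\,\big(u_j-\theta_jO_j(\hat v_j)\big).\tag{8}$$

By the choice of $p_j$, we have $\sum_j\sqrt{p_j}u_j\ge\|u\|/\sqrt2$. By Lemma 1(ii), $|O_j(v)|\le2\ln(1+|v|)$. Since $\ln(1+z\nu)\le(1+z)\ln(1+\nu)$ for $z\ge0$, it follows that

$$\sqrt{p_j}\,|O_j(\hat v_j)|\le2(\sqrt{p_j}+|\hat w_j|)u_j.$$

Draw $\theta$ uniformly, let $Z$ be the sample, and put $\bar\theta_j=E[\theta_j\mid Z]$. Pinsker's inequality and the independence of the coordinates of $\theta$ give the mutual information bounds

$$E\bar\theta_j^2\le2I(\theta_j;Z)\le2I(\theta_j;Z\mid\theta_{-j})\le2np_j\eta_j^2=2\alpha^2.$$

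The last inequality compares $\rho_\theta$ with the distribution in which $\theta_j$ is replaced by $0$, and bounds the Kullback–Leibler divergence by the $\chi^2$ divergence. Conditioning on $Z$ and using Cauchy–Schwarz with $\|\hat w\|\le1$, we get

$$E\sum_j\sqrt{p_j}\,\theta_jO_j(\hat v_j)\le4\Big(\sum_ju_j^2E\bar\theta_j^2\Big)^{1/2}\le\frac{\|u\|}{2\sqrt2}.$$

Thus (8) has expectation at least $\Gamma_n/(32\sqrt2)$.

*Lower bound in (a).* Empirical risk minimization has excess risk at most $2\bar\Delta$, so (b) gives $\sup_\rho E\bar\Delta\gtrsim\Gamma_n$. If $\mu\le4\lambda_n$, then $T_n\le2\Gamma_n$ and we are done.

Otherwise, let $y=\sqrt{1+\mu}$. For each $j>n$, let $x=\sqrt{n\mu}\,e_j$ with probability $\lambda_j/(n\mu)\le1/(4n)$. This distribution lies in $\mathcal P(\Sigma)$. Let $w\in W$ be $n^{-1/2}$ times the sum of the distinct $e_j$ that occur in the sample.

By Lemma 1(iii), $\ell(z,-w)-\ell(z,w)$ equals a constant of at least $2T_n$ on the observed inputs. It vanishes on all other inputs. The observed inputs have empirical mass $1$ and true mass at most $1/4$. Hence $2\bar\Delta\ge\frac34\cdot2T_n$.

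*Part (c).* The centered loss is bounded in absolute value by $F(x)=2\ln(1+\|x\|)$. Put $K=\ln(2+\sqrt{\operatorname{tr}\Sigma})$. Then $Ee^{F/2}\le e^K$, so $Ee^{F/(4K)}\le\sqrt e$ by Jensen's inequality.

The $i$th Doob martingale increment $M_i$ of $n\bar\Delta$ satisfies $|M_i|\le F(x_i)+EF$. It is therefore conditionally centered and subexponential, and

$$E[e^{\beta M_i}\mid z_1,\dots,z_{i-1}]\le e^{C\beta^2K^2}\qquad\text{for }|\beta|\le1/(CK).$$

Chernoff's bound gives $\bar\Delta\le E\bar\Delta+CK(\sqrt{t/n}+t/n)$ with probability at least $1-\delta$. ■

### D. Proof of Theorem 2

*Part (a).* Since $0\le\ell\le\Lambda$, we may assume $t\le n$. Put $m=\min\{d,n\}$ and $v=\langle w,x\rangle/(BR)\in[-1,1]$.

Suppose $F(y,v,\beta)$ is bounded in absolute value by $M$, and is $L$-Lipschitz in each of $v\in[-1,1]$ and $\beta\in[0,1]$. Compare the Gaussian process of the class indexed by $(w,\beta)$ with $\sqrt2L(n^{-1/2}\sum_ig_iv_i+g_0\beta)$. Fact 1 shows that the class has width $\lesssim L$. By Fact 4, with probability at least $1-e^{-u}$, its uniform deviation is

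$$\lesssim\big(L+M\sqrt{1+u}\big)/\sqrt n.\tag{9}$$

We now construct three events, each with failure probability at most $\delta/3$.

First, for $j\ge0$ take $F=\phi(b(y'-v))-\phi(by')$, where $y'=y/(BR)$ and $b=2^j\beta$. Lemma 1 gives $|F|\lesssim j+1$ and $|\partial_vF|\le2^j$. Since $r\phi'(r)$ is $2$-Lipschitz, we also have $|\partial_bF|\le2$. Apply (9) with $u=t+j+4$ and take a union bound over $j$. As $(j+1)^{3/2}\lesssim2^j$, we obtain

$$\bar\Delta(\sigma)\lesssim\frac{1+b+\ln(2+b)\sqrt t}{\sqrt n}\qquad\text{for all }\sigma>0.\tag{10}$$

Second, let $r=(y-BRv)/(A+BR)\in[-1,1]$, and take

$$F=\frac{\phi(\beta r)}{\beta^2}=\int_0^{r^2}\frac{dq}{1+\beta^2q}.$$

Here $M\le1$ and $L\le2$. Setting $\beta=a+b$ in (9), with $u=t+2$, gives

$$\Delta(\sigma)\lesssim(a+b)^2\sqrt{t/n}\qquad\text{for all }\sigma\ge A+BR.\tag{11}$$

Third, the sets $\{|y-\langle w,x\rangle|>s\}$ have VC dimension $O(d)$. By Fact 4, or trivially if $d\ge n$, their uniform deviation is $\lesssim\sqrt{(m+t)/n}$. For the subclass with $w=0$, it is $\lesssim\sqrt{t/n}$. By integration over level sets, a continuous nondecreasing function of $|y-\langle w,x\rangle|$ with values in $[0,M]$ has deviation at most $M$ times the corresponding bound.

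Work on the intersection of the three events, and put $\sigma_0=BR/\sqrt m$.

If $\sigma\ge A+BR$, then $\Lambda\asymp(a+b)^2$, and (11) suffices.

If $\sigma_0\le\sigma\le A+BR$, then $1+b\lesssim\sqrt k$ and $\ln(2+b)\lesssim\Lambda$. The loss at $w=0$ has deviation $\lesssim\Lambda\sqrt{t/n}$, so (10) gives

$$\Delta(\sigma)\lesssim\sqrt{k/n}+\Lambda\sqrt{t/n}.$$

For $b\ge1$ we have $\ln(1+b^2/k)\ge\ln2$. For $b<1$ we have $k=1$, and the second term absorbs the first. In either case $\Delta(\sigma)\lesssim\Psi(\sigma)$.

If $\sigma<\sigma_0$, then $k=m$. The difference $\ell(z,w,\sigma)-\ell(z,w,\sigma_0)$ increases with $|y-\langle w,x\rangle|$ and takes values in $[0,\ln(b^2/m)]$. Therefore

$$\Delta(\sigma)\lesssim\Psi(\sigma_0)+\ln(b^2/m)\sqrt{(m+t)/n}\lesssim\Psi(\sigma).$$

*Part (b).* It suffices to give one distribution for each term of $\Psi$.

For the second term, let $z$ equal $(0,0)$ or $(Re_1,-A)$ with equal probability, and take $w=Be_1$. The loss is then $0$ or $\Lambda$ with equal probability. The lower tail bound for Rademacher sums [14] states that, for $s>0$,

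$$\Pr\Big\{\sum_i\varepsilon_i\ge C^{-1}\min\{n,s\sqrt n\}\Big\}\ge C^{-1}e^{-Cs^2}.$$

Take $s^2=t/(2C)$. Then $\Delta(\sigma)\gtrsim\Lambda\sqrt{\min\{1,t/n\}}$ with probability at least $\sqrt\delta/C$, which exceeds $\delta$ when $\delta_0$ is small.

For the first term, let $y=0$. Let $x=Re_j$ with probability $p=1/(2k)$ for each $j\le k$, and let $x=0$ otherwise. Let $n_j$ count the occurrences of $Re_j$, and put $Y=\sum_{j\le k}|n_j/n-p|$. The vectors $Bk^{-1/2}\sum_{j\in G}e_j$, for $G\subseteq[k]$, lie in $W$ and show that

$$\Delta(\sigma)\ge\tfrac12Y\ln(1+b^2/k).$$

Since $k\le n$, the variance $V=np(1-p)\asymp n/k$ of $n_j$ is at least $1/4$. The fourth central moment is at most $3V^2+V\le7V^2$, so Hölder's inequality gives $E|n_j-np|\ge\sqrt{V/7}$. Thus $EY\gtrsim\sqrt{k/n}$, while $EY^2\le k/n$. By the Paley–Zygmund inequality, $Y\gtrsim\sqrt{k/n}$ with probability at least a universal positive constant. Choose $\delta_0$ below that constant. ■

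## VI. Conclusion and future work

We determined the worst-case generalization error of CR up to universal constants, both for bounded data and under an arbitrary second-moment bound. In the second setting we also determined the minimax excess risk. Each of the leading $n$ eigendirections contributes $\ln(1+B\sqrt{\lambda_j}/\sigma)/\sqrt n$, and these contributions add in squares.

The results describe the worst case over each class of distributions, and particular noise models allow faster rates [8]. We have not optimized the constants. The minimax upper bound uses a global minimizer of a nonconvex objective, and we leave open whether an efficient algorithm can attain the same rate.
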